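# Maximizing Circle of Trust with Unlimited Hops in Subcritical Networks: The Exact Approximation Ratio under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A message posted to chosen friends can be passed on until it reaches someone it was meant to avoid. The *Maximum Circle of Trust* (MCT) problem of Shen, Syu, Nguyen and Thai asks for the largest audience that keeps the leakage probability of every unwanted target below a threshold. They gave approximation schemes for two hops and left longer propagation to a heuristic.

We determine the approximability of MCT with unlimited hops in *subcritical* networks, where the propagation probabilities entering each user sum to at most $\lambda<1$. The answer is
$$\Gamma(\lambda)=Y(\lambda)/(1-\lambda),$$
where $Y(\lambda)$ is the limiting mean size of a Poisson($\lambda$) branching process conditioned to survive. For boundedly many targets, with thresholds relaxed by a factor $1+\varepsilon$, a randomized polynomial-time algorithm achieves ratio $\Gamma+\varepsilon$. Under the Small-Set Expansion Hypothesis, no ratio below $\Gamma$ is achievable with arbitrarily small relaxation, even for one target. For any number $k$ of targets and strict thresholds, ratio $\Gamma+\varepsilon$ is achievable up to an additive loss of $k$, and this is optimal under the Unique Games Conjecture. For each fixed hop limit and every $\lambda>0$, under the same hypotheses, we locate the best ratio within a factor $2/(1-\tau)$, where $\tau$ is the largest threshold.

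**Keywords:** Online Social Networks, Circle of Trust, Hardness of Approximation, Branching Processes

## 1. INTRODUCTION

Online social networks let a user decide who sees a post, but not who hears about it afterwards. Suppose that Dana is looking for a new job and wants to tell many friends without her manager finding out. If ten friends would each certainly tell the same colleague, and have no other route to the manager, then telling all ten is no riskier than telling one. If they have separate routes, their risks accumulate. A good audience is therefore one whose leakage routes overlap.

Shen et al. [1] formalized this task as the $\delta$-MCT problem, where the message travels at most $\delta$ hops. For $\delta=2$ routes cannot overlap, and the problem is a multidimensional knapsack. For $\delta\ge3$ they proved #P-hardness, observed that a randomized approximation scheme might not exist, and proposed a greedy heuristic.

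This leaves two questions. How much can overlap be worth, and how much of it can an efficient algorithm find? For subcritical networks with unlimited hops, we show that overlap is worth at most a factor $\Gamma(\lambda)$. Under standard hypotheses, no efficient algorithm recovers any constant part of this factor in the worst case.

Our contributions are the following.

- **A sharp inequality.** In every subcritical network with unlimited hops, the union bound over friends overestimates the leakage probability by at most $\Gamma(\lambda)$. Poisson branching trees are extremal among all directed graphs (Theorem 3).
- **Algorithms.** In these networks we obtain ratio $\Gamma+\varepsilon$ for boundedly many targets with $(1+\varepsilon)$-relaxed thresholds. For any number $k$ of targets we obtain it with strict thresholds and additive loss $k$ (Theorem 4).
- **Matching hardness.** The first guarantee is optimal under the Small-Set Expansion Hypothesis, and the second under the Unique Games Conjecture (Theorem 1). Assuming only NP $\not\subseteq$ BPP, a constant ratio with additive loss $k$ exists for unlimited hops exactly when $\lambda<1$ (Corollary 1).
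- **Hop limits.** For fixed $\delta$ and every $\lambda>0$, our upper bound and our conditional lower bound differ by at most a factor $2/(1-\tau)$. For three hops they meet at $1+\lambda$ as $\tau\to0$. In particular, under Small-Set Expansion, three hops and one target already rule out an approximation scheme (Theorems 5 and 6).

Section 2 defines the model and the problem. Section 3 treats unlimited hops and Section 4 treats hop limits. Section 5 discusses related work, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Propagation Model

The users other than the source $s$ form a directed graph $G=(V,E)$. The source has a set $F\subseteq V$ of $n$ friends and posts to a *circle* $C\subseteq F$. Each $i\in C$ sees the post with sharing probability $a_i\in(0,1]$, and is then called a *seed*. Each arc $(u,v)$ is *open* with probability $p_{uv}$, which is the mention probability, or the combined sharing-mention probability, of [1]. All these events are independent, and all input numbers are rational.

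The unwanted targets are $t_1,\dots,t_k\in V\setminus F$. For $\delta\in\{2,3,\dots,\infty\}$, the *leakage probability* $f_j(C)$ is the probability that some seed has an open path to $t_j$ with at most $\delta-1$ arcs. Paths have no repeated vertices. Friends outside $C$ may still relay the message.

The *in-weight* of $v$ is $\sum_u p_{uv}$. Sharing probabilities are not counted in it. A network is *$\lambda$-bounded* if all in-weights are at most a fixed constant $\lambda>0$. Degrees, cycles and outgoing probabilities are otherwise unrestricted.

We use **Harris's inequality** [2]. Two increasing functions of independent bits are nonnegatively correlated, and so are two decreasing functions. An increasing and a decreasing function are nonpositively correlated.

### 2.2 Problem Definition

**Problem 1 ($\delta$-MCT [1]).** Given thresholds $\tau_j\in[0,1)$, maximize $a(C)=\sum_{i\in C}a_i$ subject to $f_j(C)\le\tau_j$ for all $j$. Let OPT denote the optimum.

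For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that, with probability at least $3/4$, returns $C$ with
$$a(C)\ge \mathrm{OPT}/\alpha\qquad\text{and}\qquad f_j(C)\le\beta\tau_j\ \text{ for all }j.$$
An *asymptotic* $(\alpha,\beta)$-approximation need only achieve $a(C)\ge\mathrm{OPT}/\alpha-k$. Our lower bounds hold for this weaker requirement. When we call an approximation NP-hard, a randomized algorithm for it would imply NP $\subseteq$ BPP.

### 2.3 The Constant Γ

Define
$$g(y)=1-e^{-\lambda y},\qquad h_0=1,\qquad h_{m+1}=g(h_m),\qquad Y_m=\lambda^m/h_m .$$
Thus $h_m$ is the probability that a Poisson($\lambda$) branching process survives $m$ generations, and $Y_m$ is the mean size of generation $m$ given survival. Put $\sigma_m=1+\lambda+\dots+\lambda^{m-1}$.

For $y>0$ we have $\frac1y+\frac12\le\frac1{1-e^{-y}}\le\frac1y+1$. Hence $\lambda^{m+1}/2\le Y_{m+1}-Y_m\le\lambda^{m+1}$, and
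$$\sigma_{m+1}/2\le Y_m\le\sigma_{m+1}.\tag{1}$$
For $\lambda<1$, the sequence $Y_m$ therefore increases to a finite limit $Y$, the mean of the Yaglom distribution [3]. In this case we put $\sigma_\infty=1/(1-\lambda)$ and
$$\Gamma=\Gamma(\lambda)=\frac{Y}{1-\lambda}.$$
For example, $\Gamma(0.1)\approx1.17$ and $\Gamma(0.5)\approx3.05$. By (1), $\Gamma$ lies between $\frac12(1-\lambda)^{-2}$ and $(1-\lambda)^{-2}$.

## 3. ∞-MCT PROBLEM

We prove the lower bounds first and then give the matching algorithm. The reductions are stated for all $\delta$, since Section 4 reuses them.

### 3.1 Hardness below Γ

The *Small-Set Expansion Hypothesis* (SSEH) [4] says that for each $\zeta>0$ there is $\mu>0$ for which the following is NP-hard. Given a regular graph on a vertex set $U$, decide whether some set of $\mu|U|$ vertices has expansion at most $\zeta$, or all such sets have expansion at least $1-\zeta$. The expansion of $S$ is the probability that one random-walk step from a uniform vertex of $S$ leaves $S$.

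An *$r$-to-1 game* is a bipartite multigraph with left labels $[rq]$, right labels $[q]$, and an $r$-to-1 map $\pi_e:[rq]\to[q]$ on each edge. Its value is the largest fraction of edges on which a labeling agrees with $\pi_e$. Consider the assertion that, for each $\zeta>0$ and some $q$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. For $r=1$ this is the *Unique Games Conjecture* (UGC) [5]. For $r=2$ it is a theorem [6, 7].

**Theorem 1.** *Let $\lambda<1$ and $\alpha\beta<\Gamma(\lambda)$. Under SSEH, asymptotic $(\alpha,\beta)$-approximation of $\infty$-MCT on $\lambda$-bounded networks is NP-hard with one target. Under UGC, it is NP-hard when $k$ is part of the input. Both statements hold even if all $a_i=1$ and $p_{uv}=p_{vu}$ for all non-targets $u,v$.*

Both hypotheses lead to one intermediate problem. Let $U$ be a finite set partitioned into *blocks* $U_b$, and let $\mu>0$. Write $\langle x,y\rangle=|U|^{-1}\sum_u x(u)y(u)$. A function $x:U\to[0,1]$ is *sparse* if its mean on every block is at most $\mu$. A matrix is *admissible* if it is doubly stochastic and maps sparse functions to sparse functions.

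**Definition 1 (Closed-Set($\eta$)).** Given $U$, its blocks, $\mu\le\eta$, and a symmetric admissible matrix $P$, distinguish the following cases.

- YES: some $S\subseteq U$ has density exactly $\mu$ in every block and satisfies $\langle 1_{U\setminus S},P1_S\rangle\le\eta\mu$.
- NO: $\langle x,Py\rangle\le\eta\mu$ for all sparse $x,y$.

Taking $x=y\equiv\mu$ shows that the NO condition forces $\mu\le\eta$. So that restriction discards only trivial instances. We may also assume $\mu\ge1/|U|$.

**Lemma 1.** *For every $\eta>0$, Closed-Set($\eta$) is NP-hard under UGC. Under SSEH it is NP-hard with a single block.*

**Proof.** For SSEH, let $P$ be the random-walk matrix. The YES case is immediate. In the NO case, $\langle1_A,P1_A\rangle\le\zeta\mu$ whenever $|A|\le\mu|U|$. Since $\mu$ is constant, we may assume $\mu|U|\ge2$. If $x$ is sparse, then $x/3$ is a convex combination of indicators of sets of size at most $\lfloor\mu|U|/2\rfloor$. Applying the bound to unions of two such sets gives $\langle x,Py\rangle\le9\zeta\mu$ for sparse $x,y$.

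Now take an $r$-to-1 game with edge set $\mathcal E$. Let $U=\mathcal E\times[rq]$, with one block per edge and $\mu=1/(rq)$. Let $P_L$ average over the points $(e,\ell)$ with the same left endpoint and the same $\ell$. Let $P_R$ average over those with the same right endpoint and the same $\pi_e(\ell)$. Both are admissible orthogonal projections.

For sparse $x,y$, the function $P_Ly$ gives each left vertex a sub-probability distribution on its labels, and $P_Rx$ does the same for right vertices. Independent labels drawn from these satisfy an expected fraction at least $\langle P_Rx,P_Ly\rangle/\mu$ of the edges. So if the value is at most $\zeta$, then
$$\langle P_Rx,P_Ly\rangle\le\zeta\mu\qquad\text{for all sparse }x,y.\tag{2}$$

If the value is at least $1-\zeta$, fix a best labeling. Let $S$ consist of the $(e,\ell)$ where $\ell$ is the left label of $e$. Let $S'$ consist of those where $\pi_e(\ell)$ is the right label. These sets have densities $\mu$ and $r\mu$ in every block, and
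$$P_L1_S=1_S,\qquad P_R1_{S'}=1_{S'},\qquad\langle1_{U\setminus S'},1_S\rangle\le\zeta\mu.\tag{3}$$

For $r=1$ take $P=P_LP_RP_L$. The NO condition follows from (2). In the YES case,
$$\langle1_{U\setminus S},P1_S\rangle=\|1_S-P_R1_S\|^2\le\|1_S-1_{S'}\|^2\le2\zeta\mu .$$
Choosing $\zeta=\eta/9$ completes both reductions. □

**Lemma 2.** *Fix $\lambda$ and $\delta$, with $\lambda<1$ if $\delta=\infty$. Let $1\le d<\delta$ and $\alpha\beta<Y_{d-1}\sigma_{\delta-d}$. For small enough $\eta$, Closed-Set($\eta$) reduces to asymptotic $(\alpha,\beta)$-approximation of $\delta$-MCT on $\lambda$-bounded networks. The instances have all $a_i=1$ and symmetric probabilities among non-targets. They have one target if there is one block.*

**Proof.** *Constants.* Let $D=\delta-1$ if $\delta$ is finite, and let $D\ge d$ be a large integer otherwise. Take rationals $0<\nu<\lambda$ and $\theta\in(\nu h_{d-1},\lambda h_{d-1})$, and put $W=\sum_{m=d}^D\nu^m$. As $\nu\to\lambda$, and $D\to\infty$ if $\delta=\infty$, the ratio $W/\theta$ tends to $Y_{d-1}\sigma_{\delta-d}$. So we can fix these constants and $\varepsilon>0$ such that
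$$c:=(1+\varepsilon)\beta\theta/W<1/\alpha .$$
Fix an integer $K\ge1$ with $\nu(1+1/K)\le\lambda$, and an integer $\kappa\ge\sigma_\delta$. Implied constants below may depend on these choices, but not on $\eta$ or the instance. Let $N=\lceil1/(\eta\mu)\rceil$, so that $1/N\le\eta\mu$.

*Construction.* Create layers $V_j=U\times[N_j]$ for $1\le j\le d$, where $N_j=NK^j$. The first coordinate of a vertex is its *type*.

- Vertices of type $u$ in $V_j$ and type $u'$ in $V_{j+1}$ are joined in both directions, with probability $\nu P(u,u')/N_{j+1}$.
- Distinct vertices of types $u,u'$ in $V_d$ are joined in both directions, with probability $\nu P(u,u')/N_d$.
- Each vertex of $V_1$ has an arc of probability $\nu/|V_1|$ to a target $t$, whose threshold is $\theta\mu$.
- The friends are the vertices of $V_d$, with $a_i=1$.

If there are several blocks, add a target $t_b$ for each block. Every friend with type in $U_b$ has an arc of probability $\rho$ to $t_b$, where $\rho>0$ is rational and $\rho|V_d|\le\min\{\lambda,1/(2\kappa)\}$. The threshold of $t_b$ is $\tau_b=\rho\kappa\mu|U_b|N_d$.

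The arcs into a vertex of type $u$ from vertices of type $u'$ have total probability at most $\lambda P(u,u')$. Hence the network is $\lambda$-bounded. Every arc not entering a block target has probability at most $\nu/N$.

*YES case.* We show that $C=S\times[N_d]$ is feasible. The expected number of open paths from $C$ to $t_b$ within the hop limit is at most
$$\rho N_d\sum_{0\le m<\delta}\lambda^m\sum_{u\in U_b}(P^m1_S)(u)\le\tau_b,$$
because each $P^m1_S$ is sparse.

Read a path to $t$ backwards as $t,v_1,\dots,v_m$, with types $u_1,\dots,u_m$. The paths with prescribed types have total probability at most
$$\lambda^m|U|^{-1}P(u_1,u_2)\cdots P(u_{m-1},u_m).$$
Each step of the stationary $P$-walk enters $S$ from outside with probability at most $\eta\mu$. So paths with $u_1\notin S$ and $v_m\in C$ contribute at most $\sum_{m<\delta}m\lambda^m\eta\mu=O(\eta\mu)$.

Any other leak needs a vertex $v_1\in S\times[N_1]$ whose arc to $t$ is open and at which an open path with $d-1$ arcs ends. These two events are independent. Let $h'_m$ be the maximum, over layer vertices, of the probability that an open path with $m$ arcs ends there. By Harris's inequality,
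$$1-h'_m\ge\min_v\prod_u(1-p_{uv}h'_{m-1})\ge\exp\!\Big(-\frac{\lambda h'_{m-1}}{1-\nu/N}\Big).$$
Since $h'_0=1$, induction gives $h'_{d-1}\le h_{d-1}+O(1/N)$. The leakage to $t$ is therefore at most $\nu\mu h_{d-1}+O(\eta\mu)$, which is below $\theta\mu$ for small $\eta$. Thus $\mathrm{OPT}\ge\mu|V_d|$.

*NO case.* We show that every circle $C$ meeting the $\beta$-relaxed thresholds has $|C|\le c\mu|V_d|$. Let $x(u)$ be the fraction of type-$u$ friends that lie in $C$, and let $\bar x$ be the mean of $x$. If the claim fails, delete friends until $c\mu<\bar x\le2\mu$.

With several blocks, let $C_b$ be the part of $C$ with types in $U_b$. The leakage to $t_b$ is at least $1-(1-\rho)^{|C_b|}\ge\rho|C_b|/2$, so $x$ has mean at most $2\beta\kappa\mu$ on $U_b$. With one block or several, $x/(2\beta\kappa)$ is therefore sparse. Admissibility and the NO condition now give
$$\langle x,P^\ell x\rangle=O(\eta\mu)\ \text{ for all }\ell\ge1,\qquad \bar x^2=O(\eta\mu).\tag{4}$$

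Call a path $t,v_1,\dots,v_m$ *direct* if $d\le m\le D$, $v_m\in C$, and $v_j\in V_{\min(j,d)}$ for all $j$. Let $Z$ count the open direct paths. If repeated vertices were allowed, with loops in $V_d$ weighted by the same formula as other arcs, the total weight would be exactly $W\bar x$. In that sum the second coordinates are independent and uniform, so walks with a repetition weigh $O(1/N)$. Hence
$$\mathbb EZ\ge W\bar x-O(\eta\mu).$$

Next consider ordered pairs of distinct direct paths $\omega,\omega'$. Say that $\omega'$ *rejoins* $\omega$ if it uses an arc outside $\omega$ whose tail lies on $\omega$. Given that $\omega$ is open, all in-weights are at most $\lambda+1$, and the rejoining arcs into any one vertex have total probability at most $D\nu/N$. So rejoining pairs contribute $O(1/N)$ to $\mathbb E[Z(Z-1)]$.

Every other pair shares $v_1,\dots,v_i$ for some $i\ge0$ and is vertex-disjoint afterwards. Let the two lengths be $m,m'$. For $i=0$ the contribution is at most $\nu^{m+m'}\bar x^2$. For $i\ge1$ it is at most
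$$\nu^{m+m'-i}\langle P^{m-i}x,P^{m'-i}x\rangle=\nu^{m+m'-i}\langle x,P^{m+m'-2i}x\rangle .$$
The last exponent of $P$ is positive because the paths differ. By (4), $\mathbb E[Z(Z-1)]=O(\eta\mu)$. For small $\eta$, the leakage to $t$ is thus at least
$$\mathbb EZ-\tfrac12\mathbb E[Z(Z-1)]\ge(1+\varepsilon)\beta\theta\mu-O(\eta\mu)>\beta\theta\mu,$$
a contradiction.

Finally, $k\le|U|+1\le2\eta\mu|V_d|$. In the YES case the approximation therefore returns at least $(1/\alpha-2\eta)\mu|V_d|$ friends. For small $\eta$ this exceeds $c\mu|V_d|$, which separates the two cases. □

Since $Y_{d-1}\sigma_\infty\to\Gamma$ as $d\to\infty$, Lemmas 1 and 2 prove Theorem 1.

### 3.2 NP-Hardness without Conjectures

**Theorem 2.** *Fix $\lambda>0$, $\delta\le\infty$ and an integer $2\le d<\delta$. If $\alpha\beta<Y_{d-1}/2$, then asymptotic $(\alpha,\beta)$-approximation of $\delta$-MCT on $\lambda$-bounded networks is NP-hard when $k$ is part of the input.*

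**Proof.** Start from a 2-to-1 game with $\zeta=\eta$, and use the notation from the proof of Lemma 1. Put $Q=P_RP_L$. In the YES case, (3) gives $\langle1_{U\setminus S'},Q1_S\rangle\le\eta\mu$. In the NO case, (2) gives $\langle Qx,Qx\rangle\le\eta\mu$ for all sparse $x$. As before, we may assume $\mu\le\eta$.

Modify the construction of Lemma 2 as follows. Among the layers, keep only arcs from $V_{j+1}$ to $V_j$. In their probabilities, replace $P$ by the identity for $j<d-1$ and by $Q$ for $j=d-1$. Give $t$ the threshold $2\theta\mu$, and take $D=d$, $W=\nu^d$ and $\kappa=1$. Every path from a friend to $t$ is now direct and has $u_1=\dots=u_{d-1}$.

In the YES case, take $C=S\times[N_d]$. Block targets can be reached only by single arcs, so their thresholds hold. Paths to $t$ with $u_1\notin S'$ contribute at most $\nu^d\langle1_{U\setminus S'},Q1_S\rangle=O(\eta\mu)$. Since $S'$ has density $2\mu$, the survival bound shows that the others contribute at most $2\nu\mu h_{d-1}+O(\eta\mu)$. So $C$ is feasible.

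In the NO case, pairs that separate after $v_i$, for $1\le i<d$, contribute at most $\nu^{2d-i}\langle Qx,Qx\rangle=O(\eta\mu)$. The other estimates are unchanged, and they give $|C|\le2(1+\varepsilon)\beta\theta\mu|V_d|/W$. As $\nu\to\lambda$, the ratio $W/(2\theta)$ tends to $Y_{d-1}/2$. The cases are then separated as in Lemma 2. □

### 3.3 A Sharp Converse to the Union Bound

For the rest of Section 3, let $\lambda<1$ and $\delta=\infty$.

**Theorem 3.** *In a finite $\lambda$-bounded network, let the vertices be seeds independently, with arbitrary probabilities. Let $Z_v$ be the number of seeds with an open path to $v$, counting $v$ itself if it is a seed. Then*
$$\mathbb EZ_v\le\Gamma(\lambda)\,\Pr[Z_v\ge1].$$
*No smaller constant works for all such networks.*

We prove a stronger, nonlinear inequality by induction. It uses the classical function that linearizes $g$.

**Lemma 3.** *There is a concave nondecreasing function $\psi$ on $[0,1]$ with*
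$$\psi(0)=0,\qquad\psi(1)=\frac1{1-\lambda},\qquad\psi(g(y))=\lambda\psi(y),\qquad\psi(y)\le\Gamma y .$$

**Proof.** Each function $\lambda^{-m}g^{\circ m}(y)$ is concave and nondecreasing, and vanishes at $0$. Since $g(y)\le\lambda y$, these functions decrease with $m$, starting from $y$. Let $\psi$ be $\Gamma$ times their limit. The functional equation follows by shifting $m$, and $\psi(1)=\Gamma/Y$. □

**Proof of Theorem 3.** In a network $H$, write $X_H(v)=\mathbb EZ_v$ and $\varphi_H(v)=\Pr[Z_v\ge1]$. We prove
$$X_H(v)\le\psi(\varphi_H(v))\tag{5}$$
by induction on the number of vertices.

Let $(u_1,v),\dots,(u_r,v)$ be the arcs into $v$, with probabilities $p_1,\dots,p_r$. The base case has $r=0$. Put $H'=H-v$. Let $R_j$ be the set of vertices with an open path in $H'$ to some $u_l$ such that $l\le j$ and $(u_l,v)$ is open. Let $M_j$ be the event that $R_j$ contains no seed. It has positive probability because every $p_l<1$.

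For a vertex set $A$, put $X_j(A)=X_{H'-A}(u_j)$ and $\varphi_j(A)=\varphi_{H'-A}(u_j)$, with both equal to zero if $u_j\in A$. By induction, $X_j(A)\le\psi(\varphi_j(A))$.

The event $R_{j-1}=A$ depends only on the first $j-1$ arcs into $v$ and the arcs of $H'$ with head in $A$. On this event, no open arc of $H'$ enters $A$ from outside, and $M_{j-1}$ depends only on the seeds in $A$. The network $H'-A$ keeps its original law. The set $R_j\setminus A$ is empty if $(u_j,v)$ is closed or $u_j\in A$. Otherwise it consists of the vertices reaching $u_j$ in $H'-A$. Consequently,
$$\mathbb E[\text{number of seeds in }R_j\setminus R_{j-1}]=p_j\,\mathbb EX_j(R_{j-1}),$$
$$\Pr[M_j\mid M_{j-1}]=1-p_jz_j,\qquad\text{where }z_j=\mathbb E[\varphi_j(R_{j-1})\mid M_{j-1}].$$

The first expectation is unconditional and the second is conditional. To compare them, note that opening more arcs enlarges $R_{j-1}$, and enlarging $A$ decreases $X_j(A)$. So $X_j(R_{j-1})$ and the indicator of $M_{j-1}$ are both decreasing in the arc and seed variables. Harris's inequality, the induction hypothesis and concavity give
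$$\mathbb EX_j(R_{j-1})\le\mathbb E[X_j(R_{j-1})\mid M_{j-1}]\le\psi(z_j).$$

Let $X'$ be the expected number of seeds in $R_r$, and let $\varphi'=1-\Pr[M_r]$. Put $y=\lambda^{-1}\sum_jp_jz_j\in[0,1]$. Then
$$\varphi'=1-\prod_j(1-p_jz_j)\ge g(y).$$
Using concavity, $\psi(0)=0$ and $\sum_jp_j\le\lambda$, we get
$$X'\le\sum_jp_j\psi(z_j)\le\lambda\psi(y)=\psi(g(y))\le\psi(\varphi').$$
This chain also gives $1+X'\le1+\lambda\psi(1)=\psi(1)$. If $v$ is a seed with probability $a$, then
$$X_H(v)=a(1+X')+(1-a)X'\le a\psi(1)+(1-a)\psi(\varphi')\le\psi\big(a+(1-a)\varphi'\big).$$
Since $\varphi_H(v)=a+(1-a)\varphi'$, this proves (5). The inequality of the theorem follows from $\psi(y)\le\Gamma y$.

For sharpness, take a $b$-ary tree of depth $D$, with arcs of probability $\lambda/b$ directed to the root. Make every vertex of depth at least $d$ a seed. As $b,D\to\infty$, at the root we have $\mathbb EZ_v\to\lambda^d/(1-\lambda)$ and $\Pr[Z_v\ge1]\to h_d$. Their ratio tends to $\Gamma$ as $d\to\infty$. □

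The algorithm needs this inequality after some friends have already been chosen. Write $\Delta_{ij}(B)=f_j(B\cup\{i\})-f_j(B)$.

**Lemma 4.** *For disjoint $B,J\subseteq F$ and every target $t_j$,*
$$\sum_{i\in J}\Delta_{ij}(B)\le\Gamma\,\big(f_j(B\cup J)-f_j(B)\big).$$

**Proof.** Let $I$ be the set reached from the seeds of $B$. The event $I=A$ depends only on those seed variables and on arcs with tail in $A$. On this event no open arc leaves $A$. If $t_j\notin A$, every open path to $t_j$ therefore lies in $G-A$, which is $\lambda$-bounded and keeps its original law.

Apply Theorem 3 in $G-A$ with seeds drawn from $J\setminus A$. Multiply by $\Pr[I=A]$ and sum over all $A$ not containing $t_j$. The two sides become those of the claim. □

### 3.4 Approximation Algorithm

Algorithm 1 follows the knapsack scheme of Frieze and Clarke [8], which Shen et al. also use for two hops. It guesses the most valuable friends and rounds a linear program for the rest. Its weights are marginal leakage probabilities.

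Each $f_j(B)$ is the probability that $s$ reaches $t_j$ after arcs $(s,i)$ of probability $a_i$ are added for $i\in B$. Feng, Fu and Guo [9, Theorem 1] give an FPRAS for this probability in every directed graph with independent arcs. By rescaling and taking medians, we may assume that all our estimates satisfy
$$f_j\le\hat f_j\le(1+\xi)f_j,$$
with total failure probability at most $1/4$.

**Algorithm 1.** *Parameters:* $\beta\ge1$, an integer $M\ge0$, and $\xi>0$.

1. For each $B\subseteq F$ with $|B|\le M$:
   - Let $F_B$ be the set of $i\in F\setminus B$ with $a_i\le a_b$ for all $b\in B$.
   - For $i\in F_B$, set $w_{ij}=\hat f_j(B\cup\{i\})-\hat f_j(B)/(1+\xi)$.
   - Maximize $\sum_ia_ix_i$ over $x\in[0,1]^{F_B}$, subject to $\hat f_j(B)+\sum_iw_{ij}x_i\le\beta\tau_j$ for all $j$.
   - If this program is feasible, take an optimal vertex $x$ and record $C_B=B\cup\{i:x_i=1\}$.
2. Return the recorded circle of largest value.

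We analyze it with a general constant $\gamma$, for reuse in Section 4.

**Lemma 5.** *Let $\delta$ be arbitrary, $\gamma\ge1$ and $0<\varepsilon<1$. Suppose that, whenever $B,J$ are disjoint and $B\cup J$ is feasible,*
$$\sum_{i\in J}\Delta_{ij}(B)\le\gamma\big(f_j(B\cup J)-f_j(B)\big)\quad\text{for all }j.\tag{6}$$
*Given estimates as above, the output $C$ satisfies $f_j(C)\le\beta\tau_j$ for all $j$. Moreover:*

*(a) If $\beta=1+\varepsilon$, $M=\lceil k/\varepsilon\rceil$ and $\xi=\varepsilon/(2n+1)$, then $a(C)\ge(1-\varepsilon)\mathrm{OPT}/\gamma$.*

*(b) If $1\le\beta\le\gamma$, $M=0$ and $\xi=\varepsilon$, then $a(C)\ge\beta\,\mathrm{OPT}/((1+\varepsilon)\gamma)-k$.*

**Proof.** The estimates give
$$0\le\Delta_{ij}(B)\le w_{ij}\le\Delta_{ij}(B)+2\xi f_j(B\cup\{i\}).$$
By the union bound,
$$f_j(C_B)\le f_j(B)+\sum_{i\in C_B\setminus B}\Delta_{ij}(B)\le\beta\tau_j.$$
A vertex of the linear program has at most $k$ fractional coordinates, so rounding discards at most $k$ friends. Let $C^*$ be an optimal circle.

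(a) If $|C^*|\le M$, the choice $B=C^*$ admits $x=0$, and we are done. Otherwise let $B$ be the $M$ most valuable members of $C^*$, and let $J=C^*\setminus B\subseteq F_B$. By (6), the load of $x=1_J/\gamma$ in constraint $j$ is at most
$$(1+\xi)f_j(B)+f_j(C^*)-f_j(B)+2n\xi\tau_j\le(1+\varepsilon)\tau_j .$$
So this $x$ is feasible. Each discarded friend has value at most $a(B)/M$. Hence
$$a(C_B)\ge(1-\varepsilon)a(B)+a(J)/\gamma\ge(1-\varepsilon)\mathrm{OPT}/\gamma .$$

(b) Here $B=\emptyset$ and $w_{ij}\le(1+\varepsilon)f_j(\{i\})$. By (6), the point $x=\beta1_{C^*}/((1+\varepsilon)\gamma)$ is feasible. Rounding loses at most $k$, since $a_i\le1$. □

Combining Lemmas 4 and 5 and rescaling $\varepsilon$, we obtain the algorithmic result.

**Theorem 4.** *Fix $\lambda<1$ and $\varepsilon>0$. On $\lambda$-bounded networks, $\infty$-MCT has*

*(a) a $(\Gamma+\varepsilon,\,1+\varepsilon)$-approximation for every fixed $k$;*

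*(b) an asymptotic $(\Gamma/\beta+\varepsilon,\,\beta)$-approximation for arbitrary $k$, for every fixed $\beta\in[1,\Gamma]$.*

Thus the boundary between achievable and hard pairs $(\alpha,\beta)$ is the curve $\alpha\beta=\Gamma(\lambda)$, for asymptotic approximation. By Theorem 1, this holds under SSEH for one target and under UGC for arbitrarily many.

**Corollary 1.** *Assume NP $\not\subseteq$ BPP. Then $\infty$-MCT on $\lambda$-bounded networks, with $k$ part of the input, has an asymptotic $(\alpha,1)$-approximation for some constant $\alpha$ if and only if $\lambda<1$.*

**Proof.** For $\lambda<1$, use Theorem 4(b). For $\lambda\ge1$, inequality (1) shows that $Y_m\to\infty$, and Theorem 2 applies. □

## 4. δ-MCT PROBLEM WITH A HOP LIMIT

Now fix a finite $\delta\ge3$ and any $\lambda>0$. Define
$$\Gamma^-_\delta=\max_{1\le d<\delta}Y_{d-1}\sigma_{\delta-d},\qquad\Gamma^+_\delta=\max_{1\le d<\delta}\sigma_d\,\sigma_{\delta-d}.$$
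By (1), $\Gamma^+_\delta/2\le\Gamma^-_\delta\le\Gamma^+_\delta$. Table 1 shows how these constants grow.

**Table 1: The constants for a hop limit**

| Regime | Value |
|---|---|
| $\delta=3$ | $\Gamma^-_3=\Gamma^+_3=1+\lambda$ |
| $\lambda<1$ | $\Gamma^+_\delta\le(1-\lambda)^{-2}$ |
| $\lambda=1$ | $\Gamma^+_\delta=\lfloor\delta^2/4\rfloor$ |
| $\lambda\ge2$ | $\lambda^{\delta-2}\le Y_{\delta-2}\le\Gamma^-_\delta\le\Gamma^+_\delta\le4\lambda^{\delta-2}$ |

### 4.1 Hardness

Lemmas 1 and 2 and Theorem 2 give the following.

**Theorem 5.** *For fixed finite $\delta\ge3$, asymptotic $(\alpha,\beta)$-approximation of $\delta$-MCT on $\lambda$-bounded networks is NP-hard in each of these cases:*

- *$\alpha\beta<\Gamma^-_\delta$ and $k=1$, assuming SSEH;*
- *$\alpha\beta<\Gamma^-_\delta$ and $k$ is part of the input, assuming UGC;*
- *$\alpha\beta<Y_{\delta-2}/2$ and $k$ is part of the input, with no conjecture.*

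### 4.2 Approximation Algorithm

The induction in Theorem 3 does not apply under a hop limit, because an explored vertex may later be reached by a shorter route. We condition on a shortest leak instead.

**Lemma 6.** *Let $\tau=\max_j\tau_j$. In a $\lambda$-bounded network with hop limit $\delta$, condition (6) holds with $\gamma=\Gamma^+_\delta/(1-\tau)$.*

**Proof.** Fix a target $t$ and drop its index. Order the paths from $J$ to $t$ with at most $\delta-1$ arcs by length, breaking ties arbitrarily. Such a path is *live* if its arcs are open and its first vertex is a seed. Let $Z$ count the members of $J$ with a live path, and let $X=\mathbb EZ$.

Let $E_\omega$ be the event that $\omega$ is the first live path and no seed of $B$ leaks to $t$. These events are disjoint, and
$$\sum_\omega\Pr[E_\omega]=f(B\cup J)-f(B),\qquad\sum_\omega\mathbb E[Z\,1_{E_\omega}]=\sum_{i\in J}\Delta_i(B).\tag{7}$$

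Write $\omega=(v_d,\dots,v_1,v_0=t)$, and suppose that $E_\omega$ holds. Then the open distance from $v_l$ to $t$ is exactly $l$. Take a seed $i$ counted by $Z$ and a shortest open path from $i$ to $t$. Its length lies between $d$ and $\delta-1$. Let $v_l$ be its first vertex on $\omega$.

If $l\ge1$, the segment from $i$ to $v_l$ uses no arc of $\omega$, and its length lies between $d-l$ and $\delta-1-l$. Let $Z_1$ count all open paths of this description, over all $l\ge1$ and all starting vertices. The expected number of open paths with $m$ arcs ending at a given vertex is at most $\lambda^m$. Hence
$$\mathbb EZ_1\le\sum_{l=1}^d\lambda^{d-l}\sigma_{\delta-d}=\sigma_d\sigma_{\delta-d}\le\Gamma^+_\delta .$$
If $l=0$, then $i$ lies off $\omega$ and has a live path using no arc of $\omega$. Let $Z_0$ count such members of $J$, so that $\mathbb EZ_0\le X$. On $E_\omega$ we have $Z\le Z_0+Z_1$.

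Condition on $\omega$ being live. The sum $Z_0+Z_1$ is an increasing function of the remaining variables alone, and $E_\omega$ is decreasing in them. Harris's inequality gives
$$\mathbb E[Z\,1_{E_\omega}]\le(\Gamma^+_\delta+X)\Pr[E_\omega].$$
By (7), the inequality in (6) holds with the factor $\Gamma^+_\delta+X$.

The case $B=\emptyset$ gives $X\le(\Gamma^+_\delta+X)f(J)$. Feasibility of $B\cup J$ implies $f(J)\le\tau$. Therefore $\Gamma^+_\delta+X\le\Gamma^+_\delta/(1-\tau)$. □

For fixed $\delta$, the leakage event is a DNF formula of polynomial size in independent bits. Its probability has an FPRAS [10], which supplies the estimates for Algorithm 1. Lemmas 5 and 6 then yield our last result.

**Theorem 6.** *Fix a finite $\delta\ge3$, $\lambda>0$, $\tau<1$ and $\varepsilon>0$, and let $\gamma=\Gamma^+_\delta/(1-\tau)$. On $\lambda$-bounded networks with all thresholds at most $\tau$, $\delta$-MCT has a $(\gamma+\varepsilon,1+\varepsilon)$-approximation for every fixed $k$. For arbitrary $k$, it has an asymptotic $(\gamma/\beta+\varepsilon,\beta)$-approximation for every fixed $\beta\in[1,\gamma]$.*

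The thresholds in our reductions tend to zero with $\eta$. So Theorem 5 applies to this class for every $\tau>0$.

## 5. RELATED WORK

The closest work is that of Shen et al. [1], which introduced MCT and gave two-hop approximation schemes for boundedly many targets. Dinh, Shen and Thai [11] studied a related trade-off between visibility and leakage. The propagation rule is the independent cascade model of Kempe, Kleinberg and Tardos [12], whose weighted cascade has $\lambda=1$. We know of no earlier tight approximation ratio for MCT beyond two hops on networks of unrestricted topology.

MCT maximizes a linear function under submodular budgets. Svitkina and Fleischer [13] and Iyer and Bilmes [14] study such problems in general, and replacing a submodular cost by a linear upper bound appears in [14]. Their guarantees are polynomial in $n$ or depend on curvature. A leakage function can have the worst possible curvature for arbitrarily small $\lambda$, since one friend's routes may all pass through another. Manurangsi [15] used SSEH to prove strong hardness for biclique problems, which are closely related to coverage budgets. Testing a set along random walks, and decoding sparse functions into labelings, are standard tools in such reductions. What we add is a network on which these tests lose exactly the extremal branching constant.

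Lemonnier, Scaman and Vayatis [16] and Khim, Jog and Loh [17] bound influence through spectral quantities and edge weights. Lyons [18] determines percolation probabilities on trees up to a constant factor. The function in Lemma 3 is the classical Koenigs linearization used for branching processes [3]. Conditioning on a first witness and applying Harris's inequality is in the style of Boppana and Spencer [19]. The new step in Theorem 3 is that the branching-process bound survives arbitrary merging of paths and cycles, with no loss in the constant.

Feng, Fu and Guo [9] settled how to estimate the leakage of one given circle with unlimited hops. We use their algorithm as a black box to optimize over circles.

## 6. CONCLUSION

In subcritical networks with unlimited hops, the constant $\Gamma(\lambda)$ is the largest possible error of the union bound. Under SSEH or UGC, in the settings of Theorems 1 and 4, it is also the best approximation ratio for the circle of trust. A knapsack algorithm is therefore optimal in the worst case well beyond the two-hop setting for which it was designed.

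Two gaps remain. With a finite hop limit, our bounds differ by up to a factor $2/(1-\tau)$. With unlimited hops and no conjecture, we prove hardness only below $Y(\lambda)/2$, and only when the number of targets is unbounded.
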